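# Quantum Gaussian process regression in nearly linear time at the critical regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression is expensive on large data sets, and quantum algorithms based on matrix inversion are slowed by the condition number of the covariance matrix. This paper gives a quantum algorithm for the squared exponential covariance that approximates the entire mean predictor by a short classical kernel expansion. On $M$ arbitrary points in $\mathbb R^N$, with noise parameter $1\le\sigma^2\le M$ and effective dimension $d$, it uses $\tilde O(MN(1+d/\sigma^2))$ elementary gates and classical operations, and no quantum random access memory. If the mean absolute label and the Hilbert norm of the exact predictor are bounded, the error at every test point is at most a constant times the posterior standard deviation. The cost is nearly linear at the critical regularization $\sigma^2=d$, where the standard bias and variance bounds balance. Consequently, for independent samples from any input distribution, with labels of bounded conditional second moment and a regression function of bounded Hilbert norm, the risk bound of exact, optimally tuned regression is attained in time $\tilde O(MN)$. The loss is a constant factor and an additive $O(\log(MN)/M)$, and the guarantees hold with constant probability. The corresponding published classical running times grow as fast as $M^{3/2}$.

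## I. INTRODUCTION

A quantum learning algorithm for classical data must load its input and return a usable model [1,2]. Many proposals assume a quantum random access memory (QRAM) for the first task, and counting the gates of that memory can remove the speedup [3]. It is therefore natural to ask how fast a standard learning method can be run when every gate is counted and the output is classical.

Gaussian process regression (GPR) [4] is a basic test case. Its mean predictor is kernel ridge regression with ridge parameter $\sigma^2$. For a regression function of bounded Hilbert norm, the standard bound on the squared prediction error is of order $(\sigma^2+d)/M$. Here $d=\operatorname{tr}K(K+\sigma^2)^{-1}$ is the effective dimension of the covariance matrix $K$. The bound is smallest, up to a factor of two, at the *critical regularization* $\sigma^2=d$, and the resulting rate is minimax optimal under the usual spectral conditions [5,6]. The critical $d$ is at most $\sqrt M$. It is polylogarithmic on a bounded domain of fixed dimension, but in high dimension it can be of order $\sqrt M$. FALKON and its leverage score version [7,8] attain this rate with $\tilde O(Md)$ kernel evaluations, which is $\tilde O(M^{3/2})$ in the worst case.

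Zhao *et al.* [9] applied quantum linear system solving to GPR, assuming efficient access to $K$. Chen *et al.* [10] worked from the raw data by encoding each input as a product of coherent states. Their stated time for one prediction is nearly linear in $M$ when $K$ is well conditioned and a postselection probability is large. However, Lowe *et al.* [11] proved that the condition number grows linearly in $M$ on independent samples. The bounds of these algorithms, and that of Farooq *et al.* [12], are then at least quadratic.

Other work accelerates parts of the computation, using QRAM or data oracles. Yamasaki *et al.* [13] sample optimized random features and then train classically. Multivariate mean estimation [14], which Apers and Gribling [15] combine with preconditioning, can estimate gradients. Used directly here, it makes about $\sqrt{Md}$ queries that each compute $d$ kernel values, for a total of $M^{5/4}$ in the worst case.

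In this paper we show that GPR with the squared exponential covariance can be trained at the critical regularization in the time needed to read the data, up to logarithmic factors. More generally, for $1\le\sigma^2\le M$ the time is $\tilde O(MN(1+d/\sigma^2))$. No QRAM is used, and nothing is assumed about the condition number, sparsity or diameter of the data. The output is a classical expansion with $\tilde O(d)$ terms. Theorem 1 bounds its distance from the exact mean predictor in terms of the label size and that predictor's Hilbert norm. Theorem 2 gives the statistical rate for independent samples whose labels have bounded conditional second moment.

The gain requires $\sigma^2$ to grow with $d$, and we claim no speedup at constant $\sigma^2$. We prove no classical lower bound, so the comparison is with published algorithms. The number of qubits can be as large as the number of gates.

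The main idea is to obtain a full gradient while evaluating only polylogarithmically many Fourier features per training point. Each point imprints its contribution as a phase on $\tilde O(d)$ shared probe qubits. After preconditioning, the strength of that phase is $\tilde O(d/\sigma^2)$, which is polylogarithmic at the critical regularization. All points act in parallel, so a sorting network serves their table lookups together.

We use Jordan's gradient method [16] with the conversion of amplitudes to phases [14,17], parallel lookup by sorting [18], random Fourier features [19], and the FALKON preconditioner [7]. The classical preprocessing must also be made nearly linear. For this we accelerate the sampler of Ref. [8] by sketching the coherent states one mode at a time, following the tensor sketches of Ref. [20].

Section II reviews classical GPR and fixes the conventions. Section III constructs the encodings of the data. Section IV presents the algorithm and analyzes its runtime and error. Section V concludes.

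## II. A REVIEW OF CLASSICAL GAUSSIAN PROCESS REGRESSION

The training set is $(x_i,y_i)_{i=1}^M$, with $x_i\in\mathbb R^N$ and $y_i\in\mathbb R$. The covariance function is
$$k(x,x')=\exp(-\tfrac12|x-x'|^2)=\langle\varphi_x,\varphi_{x'}\rangle .$$
The unit vector $\varphi_x$ is the $N$-mode coherent state with amplitudes $x$. We identify the closed real span $\mathcal H$ of these vectors with the reproducing kernel Hilbert space through $f(x)=\langle f,\varphi_x\rangle$.

Put $\varphi_i=\varphi_{x_i}$, $K_{ij}=k(x_i,x_j)$ and $C=\sum_i\varphi_i\varphi_i^T$. A scalar added to an operator denotes a multiple of the identity, and $\|h\|_A^2=\langle h,Ah\rangle$. With $\lambda=\sigma^2$, the mean predictor is
$$\bar f=\sum_i\alpha_i\varphi_i=(C+\lambda)^{-1}\sum_i y_i\varphi_i,\qquad \alpha=(K+\lambda)^{-1}y. \tag{1}$$
The variance predictor is $V_\lambda$, where for $\nu>0$
$$V_\nu(x)=\nu\langle\varphi_x,(C+\nu)^{-1}\varphi_x\rangle=\min_{w\in\mathbb R^M}\Big\{\Big\|\varphi_x-\sum_iw_i\varphi_i\Big\|^2+\nu\|w\|^2\Big\}. \tag{2}$$
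The second equality holds for any feature vectors. The leverage scores and the effective dimension are
$$\ell_i(\nu)=V_\nu(x_i)/\nu,\qquad d_\nu=\sum_i\ell_i(\nu)=\operatorname{tr}K(K+\nu)^{-1}.$$
For $\nu\le M$ we have $1/(2M)\le\ell_i(\nu)\le1/\nu$, and so $1/2\le d_\nu\le M/\nu$. Also $d_{2\nu}\le d_\nu\le2d_{2\nu}$.

*Conventions.* Time counts classical bit operations together with one- and two-qubit gates, including the work of writing down the circuits. Let $\Lambda=c_0\ln(2MN)$ for a large absolute constant $c_0$. The notation $\tilde O$ hides powers of $\Lambda$. An event has *high probability* if it fails with probability at most $\mathrm{poly}(MN)e^{-\Lambda}$. Inputs and intermediate numbers have $\tilde O(1)$ bits, and we do not display rounding errors. We write $A\approx A'$ for $\frac12A'\preceq A\preceq\frac32A'$.

We need two classical facts.

**Fact 1** (matrix Chernoff bound). *Let $X_j$ be independent random positive semidefinite $n\times n$ matrices, let $\nu\ge0$, and suppose $\bar X=\sum_j\mathbb EX_j+\nu\succ0$. If every $X_j$ that is not deterministic satisfies $X_j\preceq\bar X/(12\Lambda)$, then $\sum_jX_j+\nu\approx\bar X$ except with probability $2ne^{-\Lambda}$.*

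This follows from Theorem 1.1 of Ref. [21] by conjugating with $\bar X^{-1/2}$ and cutting the deterministic terms into small pieces.

**Fact 2** (coordinate descent [22]). *Let $G\succeq\nu>0$ be a $D\times D$ matrix. To solve $Gv=b$, repeatedly choose $l$ with probability $G_{ll}/\operatorname{tr}G$ and change $v_l$ to satisfy the $l$th equation. A step takes $O(D)$ operations and multiplies the expected squared $G$-norm of the error by at most $1-\nu/\operatorname{tr}G$.*

If the coordinates are drawn in advance, this method is a fixed linear circuit. Our matrices have $\nu\ge1$ and polynomially bounded trace. Applying Fact 2 to the $D$ basis vectors shows that, with high probability, a circuit of size $\tilde O(D\operatorname{tr}G/\nu)$ applies $G^{-1}$ to within $e^{-\Lambda}$ in operator norm. We write such solves as exact and account for their errors where they could accumulate.

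## III. DATA ENCODING

The algorithm uses two compressed descriptions of the data: a weighted sample of inputs and a table of Fourier frequencies. Neither depends on the labels. Fix $1\le\mu\le M$.

A *sample* $S$ with probabilities $p_i$ contains each index $i$ independently with probability $p_i$ and gives it the weight $s_i=p_i^{-1/2}$. Define
$$C_S=\sum_{l\in S}s_l^2\varphi_l\varphi_l^T,\qquad (K_S)_{ll'}=s_ls_{l'}K_{ll'},\qquad \kappa_S(x)=(s_lk(x_l,x))_{l\in S}.$$
Suppose that
$$\min\{1,24\Lambda\ell_i(\mu)\}\le p_i\le\min\{1,576\Lambda\ell_i(\mu)\}. \tag{3}$$
Then, with high probability,
$$C_S+\mu\approx C+\mu,\qquad \operatorname{tr}K_S\le\tfrac32M,\qquad |S|\le864\Lambda d_\mu. \tag{4}$$
Each claim follows from Fact 1. For the first, work in the span of the $\varphi_i$ and use $\varphi_i\varphi_i^T\preceq\ell_i(\mu)(C+\mu)$. For the second, the mean is $M$, and $s_i^2\le M/(12\Lambda)$ whenever $p_i<1$. For the third, choose the shift so that $\bar X=576\Lambda d_\mu$.

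If $\mu\ge24\Lambda$, then $\sum_ip_i\ge24\Lambda d_\mu\ge12\Lambda$, and Fact 1 also gives
$$|S|\ge12\Lambda d_\mu. \tag{5}$$

**Lemma 1.** *With high probability, a classical algorithm running in time $\tilde O(M+MNd_\mu/\mu)$ implicitly fixes probabilities satisfying Eq. (3) and draws two independent samples with these probabilities.*

*Proof.* We first construct a random function that is cheap to evaluate and has covariance close to $k$. Let $h=\Lambda^{-1/2}$. Sample the wave function of a single coherent mode on a grid:
$$\psi_j(v)=(2h^2/\pi)^{1/4}e^{-(v-jh)^2},\qquad j\in\mathbb Z .$$
Poisson summation gives
$$\sum_j\psi_j(v)\psi_j(v')=e^{-(v-v')^2/2}\sum_{n\in\mathbb Z}e^{-\pi^2n^2\Lambda/2}\cos\frac{\pi n(v+v')}{h}.$$
Delete the entries with $|v-jh|>\sqrt\Lambda$, whose total norm is $O(e^{-\Lambda})$. At most $2\Lambda+1$ entries remain. The products $\psi_x=\psi(x^{(1)})\otimes\cdots\otimes\psi(x^{(N)})$ then satisfy
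$$\langle\psi_x,\psi_{x'}\rangle=k(x,x')+O(Ne^{-\Lambda}). \tag{6}$$

Let $\Pi_1,\dots,\Pi_N$ be independent linear maps. Each sends every basis vector of $\mathbb R^{2N}\otimes\mathbb R^{\mathbb Z}$ to an independent, uniformly random, signed basis vector of $\mathbb R^{2N}$. These choices are generated when first needed. Starting from a fixed unit vector $v_0$, put
$$v_s=\Pi_s\big(v_{s-1}\otimes\psi(x^{(s)})\big),\qquad s=1,\dots,N.$$
Then $v_N=\Pi\psi_x$ for a linear map $\Pi$, and computing it takes time $\tilde O(N^2)$.

Suppose $\Pi_s$ acts on a tensor $U$ with slices $U_j$, indexed by the basis vectors being mapped. The new squared norm has mean $\|U\|^2$ and variance
$$\frac1N\sum_{j\ne j'}\langle U_j,U_{j'}\rangle^2\le\frac{\|U\|^4}{N}.$$
By induction, $\mathbb E\|\Pi U\|^2=\|U\|^2$ and $\mathbb E\|\Pi U\|^4\le(1+1/N)^N\|U\|^4\le3\|U\|^4$. Define $\xi(x)=g\cdot\Pi\psi_x$, where $g$ is an independent standard Gaussian vector.

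Following Ref. [8], we now descend through the levels $\nu=2^J\mu,\dots,2\mu,\mu$, with $2^J\mu\in(M/2,M]$. At level $\nu$ we hold a sample $S$ satisfying Eq. (4) with $2\nu$ in place of $\mu$. The empty sample serves at the first level, because $C\preceq2\nu$. Put
$$V_i'=2\nu\langle\varphi_i,(C_S+2\nu)^{-1}\varphi_i\rangle=1-\kappa_S(x_i)^Tw_i,\qquad w_i=(K_S+2\nu)^{-1}\kappa_S(x_i).$$
Since $\frac12(C+\nu)\preceq C_S+2\nu\preceq3(C+\nu)$, we have $\ell_i(\nu)/3\le V_i'/(2\nu)\le2\ell_i(\nu)$.

We claim that, after $\tilde O(N|S|M/\nu)$ preparation, any $V_i'$ can be evaluated within a factor of two in time $\tilde O(N(1+|S|))$. If $|S|<N$, invert $K_S+2\nu$ explicitly; recall that $|S|=\tilde O(M/\nu)$.

If $|S|\ge N$, we combine randomized score estimation [23] with pathwise conditioning [24]. Draw $\xi$ and $\eta\sim\mathrm N(0,2\nu I)$, and use Fact 2 to compute
$$b=(K_S+2\nu)^{-1}\big((s_l\xi(x_l))_{l\in S}+\eta\big).$$
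For any $i$, the number $\Delta_i=\xi(x_i)-\kappa_S(x_i)^Tb$ now costs $\tilde O(N|S|)$. Given $\Pi$, it is a centered Gaussian of variance
$$\Big\|\Pi\Big(\psi_{x_i}-\sum_ls_lw_{il}\psi_{x_l}\Big)\Big\|^2+2\nu\|w_i\|^2 .$$
Here $\|w_i\|\le1$ and $\sum_ls_l^2\le3M/2$. Equation (2), applied to the weighted sample, and Eq. (6) give
$$\mathbb E\Delta_i^2=V_i'+O(MNe^{-\Lambda}),\qquad \mathbb E\Delta_i^4\le9(\mathbb E\Delta_i^2)^2 .$$
Since $V_i'\ge1/(2M)$, the first error is negligible. A median of means over $O(\Lambda)$ independent repetitions estimates all the $V_i'$ within a factor of two, with high probability. This proves the claim.

Dividing the estimates by $2\nu$ gives numbers $\tilde\ell_i\in[\ell_i(\nu)/6,\,4\ell_i(\nu)]$. Thus $p_i=\min\{1,144\Lambda\tilde\ell_i\}$ satisfies Eq. (3) at level $\nu$, and $p_i\le\bar p=\min\{1,576\Lambda/\nu\}$.

To draw a sample, mark each index with probability $\bar p$. Evaluate $p_i$ only for the marked indices, and keep each with probability $p_i/\bar p$. With high probability, $\tilde O(M/\nu)$ indices are marked. Each of the $O(\log M)$ levels therefore costs $\tilde O(M+MNd_\mu/\mu)$. At the last level, draw twice. ∎

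For the second encoding, let $m=\lceil144\Lambda M/\mu\rceil$. Draw independent $\omega_a\sim\mathrm N(0,I_N)$ and uniform phases $b_a\in[0,2\pi)$, and put
$$z_a(x)=\sqrt{2/m}\,\cos(\omega_a\cdot x+b_a),\qquad a=1,\dots,m .$$
Then $\mathbb E\,z(x)\cdot z(x')=k(x,x')$ [19].

Let $Z$ be the $M\times m$ matrix with rows $z(x_i)$. This matrix is never formed. For a sample $S$ from Lemma 1, let $F$ have rows $s_lz(x_l)$, and put $\Gamma=FF^T$. Write $B=\|\bar f\|$, so that $B^2=\alpha^TK\alpha$.

**Lemma 2.** *With probability at least $0.97$, for all $\nu\ge\mu$,*
$$F^TF+\nu\approx Z^TZ+\nu,\qquad \Gamma+\nu\approx K_S+\nu, \tag{7}$$
*and*
$$\|Z^T\alpha\|\le10B,\qquad \|ZZ^T\alpha-K\alpha\|\le2\sqrt\mu\,B. \tag{8}$$

*Proof.* It suffices to prove Eq. (7) for $\nu=\mu$. Let $\hat\ell_i$ be the leverage score at level $\mu$ for the features $z$. Let $V=V_\mu(x_i)$, and let $w$ attain the minimum in Eq. (2). Then
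$$\mu\hat\ell_i\le\sum_a\Big(z_a(x_i)-\sum_jw_jz_a(x_j)\Big)^2+\mu\|w\|^2,$$
and the right side has mean $V$. Using $\|w\|^2\le V/\mu$ and $1\le2MV/\mu$, each of its independent terms is at most
$$\frac2m(1+\|w\|_1)^2\le\frac4m(1+M\|w\|^2)\le\frac{12MV}{m\mu}\le\frac V{12\Lambda}.$$
Fact 1 gives $\hat\ell_i\le\frac32\ell_i(\mu)$ for all $i$, with high probability. Hence $p_i\ge\min\{1,12\Lambda\hat\ell_i\}$, and Fact 1 applied to the choice of $S$ proves the first relation.

For the second relation, condition on $S$, as in the spectral analysis of Ref. [25]. The columns of $F$ are independent, with squared norms at most $2\operatorname{tr}K_S/m\le\mu/(12\Lambda)$, so Fact 1 applies again.

Finally, $\mathbb E\|Z^T\alpha\|^2=B^2$. Each coordinate of $ZZ^T\alpha$ is an average of $m$ independent variables of second moment at most $2B^2$. Therefore $\mathbb E\|ZZ^T\alpha-K\alpha\|^2\le2MB^2/m\le\mu B^2/72$. Markov's inequality gives Eq. (8). ∎

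These encodings provide the linear solver that we will run inside the quantum circuit. By Eq. (7), the iteration
$$v\leftarrow v+(K_S+\nu)^{-1}\big(b-FF^Tv-\nu v\big)$$
halves the error in solving $(\Gamma+\nu)v=b$, measured in the $(K_S+\nu)$-norm. Let $D=|S|$. By Fact 2, for $\mu\le\nu\le M$ there is a classical circuit of size $\tilde O(DM/\mu)$ that applies $(\Gamma+\nu)^{-1}$. The matrix $\Gamma$ is never formed.

## IV. QUANTUM ALGORITHM FOR GPR

Our first result concerns an arbitrary training set. The parameter $\mu$ controls the accuracy, and its basic value is $\mu=\sigma^2$.

**Theorem 1.** *Let $1\le\mu\le\sigma^2\le M$, and put $Y=\frac1M\sum_i|y_i|$ and $B=\|\bar f\|$. There is a quantum algorithm without QRAM, given the data, $\mu$ and $\sigma$, with the following behavior. With probability at least $0.9$, it takes time*
$$\tilde O\big(MN(1+d_\mu/\mu)\big)$$
*and outputs a classical linear combination $\hat f$ of $\tilde O(d_\mu)$ functions $k(x_l,\cdot)$ such that*
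$$\|\hat f-\bar f\|_{C+\mu}\le c\sqrt\mu\,(Y+B), \tag{9}$$
*where $c$ is an absolute constant. In particular, simultaneously for all $x_*\in\mathbb R^N$,*
$$|\hat f(x_*)-\bar f(x_*)|\le c\,(Y+B)\sqrt{V_\mu(x_*)}. \tag{10}$$
*It also outputs a weighted sample of $\tilde O(d_\mu)$ inputs whose variance predictor lies everywhere between $\frac23V_{\sigma^2}$ and $2V_{\sigma^2}$.*

Since $V_\mu\le V_{\sigma^2}$, Eq. (10) compares the error with the posterior standard deviation. Taking $\mu=\epsilon^2\sigma^2\ge1$ reduces the bound on the root mean square error at the training inputs by a factor $\epsilon$. It multiplies the time bound by at most $\epsilon^{-4}$.

For the second result, let $(x_i,y_i)$ be independent copies of $(x,y)$, and let $f(x)=\mathbb E[y\mid x]$. Define
$$T=\mathbb E\,\varphi_x\varphi_x^T,\qquad \mathcal N(r)=\operatorname{tr}T(T+r)^{-1},\qquad r_M=\inf_{r>0}\Big\{r+\frac{\mathcal N(r)}M\Big\}+\frac{\ln(2MN)}M .$$

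**Theorem 2.** *Suppose $\mathbb E[y^2\mid x]\le1$. There is a quantum algorithm without QRAM, given only the data, that takes time $\tilde O(MN)$ and outputs a classical kernel expansion $\hat f$. With probability at least $0.8$,*
$$\|\hat f-f\|_{L^2}^2\le c'\inf_{g\in\mathcal H}\big\{\|g-f\|_{L^2}^2+r_M(1+\|g\|^2)\big\}, \tag{11}$$
*where $c'$ is an absolute constant and $L^2$ refers to the distribution of $x$.*

If $\|f\|=O(1)$, the error is $O(r_M)$. Since $\mathcal N(r)\le1/r$, this is at most $O(M^{-1/2}+\ln(2MN)/M)$ for every distribution. If $\mathcal N(r)=O(r^{-a})$ with $0<a<1$, the first term improves to $M^{-1/(1+a)}$, the rate of Ref. [5].

### A. Estimating many sums at once

The quantum part of the algorithm is contained in the next lemma. In it, $n$, $D$ and $1/\varepsilon$ are polynomially bounded, and $q=\tilde O(1)$.

**Lemma 3.** *Let $h_1,\dots,h_n:\{0,1\}^D\times\{0,1\}^q\to[-1,1]$. Suppose that $t\in\mathbb R^D$ satisfies*
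$$\sum_{j=1}^n\mathbb E_u\,h_j(\gamma,u)=\gamma\cdot t\qquad\text{for all }\gamma\in\{0,1\}^D, \tag{12}$$
*where $u$ is uniform. Suppose a classical circuit of size $G_0\ge D$ computes a table from $\gamma$. Suppose a classical circuit of size $G_1\ge n$ computes all the values $h_j(\gamma,u_j)$ from that table and $u_1,\dots,u_n$. Then, for $0<\varepsilon\le1$, all coordinates of $t$ can be estimated within $\varepsilon$, with high probability, using $\tilde O(G_0+G_1/\varepsilon)$ gates.*

*Proof.* We use the following special case of Hamiltonian simulation from a block encoding [26]. Let $U$ be a unitary on $q+1$ qubits with $\langle0|U|0\rangle=a\in[-1,1]$, and let $|\tau|\le1$. There is a circuit, independent of $a$, that maps the all-zero state to within $\delta$ of $e^{i\tau a}$ times that state. It makes $O(\log(1/\delta))$ calls to controlled $U$ and $U^\dagger$ and uses $\mathrm{poly}(q,\log(1/\delta))$ other gates. Longer times are obtained by repetition.

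**Step 1.0.** Prepare the probe state $2^{-D/2}\sum_\gamma|\gamma\rangle$ and compute the table reversibly. Give each $j$ its own register $u_j$, flag qubit and simulation ancillas.

**Step 1.1.** Define a joint call as follows. Apply Hadamard gates to every $u_j$, and compute all the $h_j=h_j(\gamma,u_j)$. Apply
$$\begin{pmatrix}h_j&\sqrt{1-h_j^2}\\ \sqrt{1-h_j^2}&-h_j\end{pmatrix}$$
to the $j$th flag. Then uncompute the values and repeat the Hadamard gates. This costs $\tilde O(G_1)$ gates.

For fixed $\gamma$, the joint call is a tensor product $\bigotimes_jU_j(\gamma)$, because all workspace is erased. Each factor is its own inverse, and $\langle0|U_j(\gamma)|0\rangle=\mathbb E_uh_j(\gamma,u)$. Controlling the gate on the $j$th flag gives a controlled $U_j$, separately for each $j$.

**Step 1.2.** Run the $n$ simulation circuits for time $\tau$ in lockstep, serving each round of calls with one joint call. By Eq. (12), the branch $\gamma$ acquires the phase $e^{i\tau\gamma\cdot t}$. The error is at most $n\lceil\tau\rceil\delta$ in every branch, and hence also in superposition. Take $\delta=e^{-\Lambda}$.

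**Step 1.3.** Uncompute the table. Up to this error, the probe is now the product state
$$\bigotimes_{l=1}^D\frac{|0\rangle+e^{i\tau t_l}|1\rangle}{\sqrt2}. \tag{13}$$
The total cost so far is $\tilde O(G_0+(1+\tau)G_1)$.

**Step 1.4.** Repeat the preceding steps $O(\Lambda)$ times, measuring in the two Pauli bases $X$ and $Y$. With high probability, this determines every $\tau t_l$ modulo $2\pi$ to within $1/2$. As in Kitaev's phase estimation [27], do this for $\tau=1/n,2/n,4/n,\dots$, stopping once $\tau\ge1/\varepsilon$.

Initially $|t_l|\le n$, by Eq. (12). If $t_l$ is known to within $1/\tau$, the measurements at time $\tau$ determine it to within $1/(2\tau)$. Induction proves the lemma. ∎

### B. Estimating the mean predictor and variance predictor

If $Y=0$, the mean predictor is zero. Otherwise rescale the labels so that $Y=1$. Recall that $\lambda=\sigma^2\ge\mu$.

**Step B1.** Draw two samples $S,S'$ by Lemma 1. Draw the Fourier features, form $F$ and $K_S$, and set $\beta=0\in\mathbb R^D$, where $D=|S|$.

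**Step B2.** Compute $\theta=F^T\beta$. Use Lemma 3, as described below, to estimate the preconditioned residual
$$t=(\Gamma+\mu)^{-1}FZ^T(y-Z\theta)$$
by a vector $\hat t$ satisfying
$$\|\hat t-t\|\le\tfrac16\sqrt\mu\,(1+\|\theta\|). \tag{14}$$

**Step B3.** Update
$$\beta\leftarrow\beta+\tfrac12(\Gamma+\lambda)^{-1}(\hat t-\lambda\beta). \tag{15}$$
Perform Steps B2 and B3 a total of $\lceil12\ln(4M)\rceil$ times.

**Step B4.** With the final $\theta=F^T\beta$, compute the values $\theta\cdot z(x_l)$ for $l\in S'$. Output
$$\hat f=\sum_{l\in S'}s_l\hat\alpha_l\varphi_l,\qquad \hat\alpha=(K_{S'}+\mu)^{-1}\big(s_l\,\theta\cdot z(x_l)\big)_{l\in S'}. \tag{16}$$

**Step B5.** Output $S'$ and its weights. The corresponding variance predictor is $1-\kappa_{S'}(x_*)^T(K_{S'}+\lambda)^{-1}\kappa_{S'}(x_*)$.

We now implement Step B2. For a probe string $\gamma\in\{0,1\}^D$, put $v(\gamma)=F^T(\Gamma+\mu)^{-1}\gamma$. Then
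$$\gamma\cdot t=\sum_i\big(y_i-\theta\cdot z(x_i)\big)\big(v(\gamma)\cdot z(x_i)\big). \tag{17}$$
A singular value $s$ of $F$ becomes $s/(s^2+\mu)\le1/(2\sqrt\mu)$. Consequently
$$\sqrt2\,\|v(\gamma)\|\le R:=\sqrt{D/\mu}\qquad\text{for every }\gamma. \tag{18}$$
This bound is independent of the condition number of $K$.

For a vector $v\in\mathbb R^m$ and a number $L\ge\sqrt2\|v\|$, lay out consecutive intervals of lengths $\sqrt{2/m}\,|v_a|/L$ in $[0,1)$. They fit by the Cauchy–Schwarz inequality. Define
$$\zeta_{v,L}(x,u)=\operatorname{sgn}(v_a)\cos(\omega_a\cdot x+b_a)$$
when $u$ lies in the $a$th interval, and let it be zero when $u$ lies in none. Then $|\zeta_{v,L}|\le1$ and $\mathbb E_u\zeta_{v,L}(x,u)=v\cdot z(x)/L$.

Put $A=1+\sqrt2\|\theta\|$ and $n_i=\lceil|y_i|\rceil$. Assign to the $i$th training point $n_i$ copies of the first function below and one copy of the second:
$$\frac{y_i}{n_iA}\,\zeta_{v(\gamma),R}(x_i,u),\qquad -\zeta_{\theta,A}(x_i,u')\,\zeta_{v(\gamma),R}(x_i,u).$$
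Here $u$ and $u'$ are independent, and the first function is absent if $y_i=0$. Since $Y=1$, there are at most $3M$ functions. They are bounded by one, and by Eq. (17) their means sum to $\gamma\cdot t/(AR)$.

Apply Lemma 3 with $\varepsilon=\min\{1,\mu/(9D)\}$ and multiply its output by $AR$. The Euclidean error is at most $\sqrt D\,AR\varepsilon\le A\sqrt\mu/9$, which implies Eq. (14).

### C. Runtime analysis

We first bound the two circuits required by Lemma 3. The table consists of the signs of $v(\gamma)$ and the endpoints of its intervals. It is computed by one solve with $\Gamma+\mu$, one multiplication by $F^T$, and prefix sums. Thus $G_0=\tilde O(DM/\mu)$. The table for $\theta$ is computed classically.

To evaluate all the functions together, attach $(\omega_a,b_a,\operatorname{sgn}v_a)$ to the left endpoint of the $a$th interval. Treat the unused part of $[0,1)$ as one more interval, with sign zero. Sort these endpoints together with the numbers $u_j$ using a sorting network. In a tie, place endpoints first, in increasing order of $a$.

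A linear scan copies the most recent endpoint's data to each $u_j$. A second sort returns these records to their original order, and the same procedure handles the $u_j'$. Each function can now be evaluated with its training point hardwired into the circuit. Hence
$$G_1=\tilde O(N(M+m))=\tilde O(MN).$$
No gate has an address that depends on quantum data.

**TABLE I.** Time for one execution of each step, where $|S|,|S'|=\tilde O(d_\mu)$.

| Step | Time |
|---|---|
| B1: samples, $F$ and $K_S$ | $\tilde O(M+MNd_\mu/\mu)$ |
| B2: quantum estimate | $\tilde O(G_0+G_1/\varepsilon)=\tilde O(MN(1+d_\mu/\mu))$ |
| B3: classical update | $\tilde O(Md_\mu/\mu)$ |
| B4 and B5: output | $\tilde O(MNd_\mu/\mu)$ |

The entries use $m=\tilde O(M/\mu)$ and $d_\mu\le M/\mu$. Steps B2 and B3 are repeated $O(\log M)$ times, which proves the time bound in Theorem 1.

### D. Error analysis

*Proof of Theorem 1.* Assume that Eqs. (7) and (8) hold, that Eq. (4) holds for $S$, and that all estimates satisfy Eq. (14). We treat the compression, the iteration and the final expansion in turn.

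*Compression.* Define
$$P=F^T(\Gamma+\mu)^{-1}F,\qquad \tilde K=ZPZ^T,\qquad \alpha_*=(\tilde K+\lambda)^{-1}y,$$
$$\beta_*=(\Gamma+\mu)^{-1}FZ^T\alpha_*,\qquad \theta_*=F^T\beta_*=PZ^T\alpha_* .$$
We have $0\preceq P\preceq I$ and $I-P=\mu(F^TF+\mu)^{-1}$. Equation (7) gives $Z^TZ\preceq2(F^TF+\mu)$, and therefore $\|Z(I-P)\|^2\le2\mu$. By Eq. (8), the vector
$$\rho=(K-\tilde K)\alpha=(K\alpha-ZZ^T\alpha)+Z(I-P)Z^T\alpha$$
has norm at most $17\sqrt\mu B$.

Now $\alpha_*-\alpha=(\tilde K+\lambda)^{-1}\rho$. Also $Z\theta_*=y-\lambda\alpha_*$ and $K\alpha=y-\lambda\alpha$. It follows that
$$\|Z\theta_*-K\alpha\|\le17\sqrt\mu B,\qquad \|\theta_*\|\le10B+\frac{\|\rho\|}{2\sqrt\lambda}\le19B. \tag{19}$$
The second bound uses $\|P^{1/2}Z^T(\tilde K+\lambda)^{-1}\|\le1/(2\sqrt\lambda)$.

*Iteration.* Put
$$H=F(Z^TZ+\lambda)F^T+\lambda\mu,\qquad Q=(\Gamma+\lambda)(\Gamma+\mu).$$
Substitution shows that $H\beta_*=FZ^Ty$. By Eq. (7), $H$ lies between $2/3$ and $2$ times $\Gamma^2+\lambda\Gamma+\lambda\mu$. Since $\mu\le\lambda$, that matrix lies between $Q/2$ and $Q$. Thus
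$$Q/3\preceq H\preceq2Q. \tag{20}$$

Let $e=\beta-\beta_*$. We have $-He=(\Gamma+\mu)(t-\lambda\beta)$, so Eq. (15) changes $e$ to
$$e'=(I-\tfrac12Q^{-1}H)e+\tfrac12(\Gamma+\lambda)^{-1}(\hat t-t).$$
The first operator has $Q$-norm at most $5/6$. The second term has $Q$-norm at most $\frac12\|\hat t-t\|$. Moreover, $Q\succeq\mu\Gamma$ gives $\|\theta\|\le\|\theta_*\|+\|e\|_Q/\sqrt\mu$. Equation (14) therefore implies
$$\|e'\|_Q\le\tfrac{11}{12}\|e\|_Q+\tfrac1{12}\sqrt\mu\,(1+\|\theta_*\|). \tag{21}$$

Initially $\|e\|_Q^2\le3\|\beta_*\|_H^2\le3\|y\|^2\le3M^2$. After the prescribed number of steps, $\|e\|_Q\le2\sqrt\mu(1+\|\theta_*\|)$. Inexact solves add at most $\mathrm{poly}(M)e^{-\Lambda}(1+\|e\|_Q)$ to Eq. (21), which does not affect this conclusion.

Since $\|Z(\theta-\theta_*)\|^2\le\|e\|_H^2\le2\|e\|_Q^2$, Eq. (19) yields
$$\|Z\theta-K\alpha\|=O\big(\sqrt\mu(1+B)\big). \tag{22}$$

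*Final expansion.* For $l\in S'$, let $\delta_l=s_l(\theta\cdot z(x_l)-\bar f(x_l))$. Given the probabilities $p_i$, the sample $S'$ is independent of $\theta$ and of the features. Hence $\mathbb E_{S'}\|\delta\|^2=\|Z\theta-K\alpha\|^2$. With probability at least $0.99$, we get $\|\delta\|=O(\sqrt\mu(1+B))$.

Equation (16) gives
$$(C_{S'}+\mu)(\hat f-\bar f)=\sum_{l\in S'}s_l\delta_l\varphi_l-\mu\bar f,$$
and so
$$\|\hat f-\bar f\|_{C_{S'}+\mu}\le\|\delta\|+\sqrt\mu B .$$
With high probability, $C+\mu\preceq2(C_{S'}+\mu)$ by Eq. (4). Restoring the scale of the labels proves Eq. (9). Equation (10) follows from the Cauchy–Schwarz inequality and Eq. (2).

The claim about the variance follows by inverting $C_{S'}+\lambda\approx C+\lambda$. The failure probabilities sum to less than $0.1$. ∎

*Proof of Theorem 2.* If $M<48\Lambda$, output zero. This satisfies Eq. (11), because $\|f\|_{L^2}\le1$ and $r_M$ is bounded below by a positive constant.

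Otherwise run Lemma 1 for $\mu=M,M/2,M/4,\dots$. Stop at the first value for which $|S|\ge\Lambda\mu$ or $\mu<48\Lambda$, and call it $\lambda$. Then apply Theorem 1 with $\mu=\sigma^2=\lambda$.

Every level visited is at least $24\Lambda$. If the procedure did not stop at $2\mu$, Eq. (5) gives $12\Lambda d_{2\mu}<2\Lambda\mu$, and hence $d_\mu\le2d_{2\mu}\le\mu$. At the first level, $d_M\le1$. Thus, with high probability, $d_\mu\le\mu$ at every level visited. The total time is $\tilde O(MN)$, and we abort if this budget is exceeded.

At the stopping level, Eq. (4) gives $\lambda\le\max\{864d_\lambda,48\Lambda\}$. Since $d_\nu$ is decreasing in $\nu$, for every $r>0$ we have
$$\lambda\le Mr+864\,d_{Mr}+48\Lambda .$$
Concavity of $C\mapsto\operatorname{tr}C(C+Mr)^{-1}$ gives $\mathbb E\,d_{Mr}\le\mathcal N(r)$. Choose $r$ near the infimum defining $r_M$. By Markov's inequality, $\lambda=O(Mr_M)$ except with probability $0.01$.

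Fix $g$ near the infimum in Eq. (11). Write $y_i=g(x_i)+\Delta_i+\eta_i$, where $\Delta_i=f(x_i)-g(x_i)$. By Eq. (1),
$$\|\bar f-g\|_{C+\lambda}\le\|\Delta\|+\sqrt\lambda\,\|g\|+\Big\|\sum_i\eta_i\varphi_i\Big\|_{(C+\lambda)^{-1}} .$$
The choice of $\lambda$ does not use the labels. Given the inputs and $\lambda$, the square of the last term has mean at most $d_\lambda\le\lambda$. Also $\mathbb E\|\Delta\|^2=M\|f-g\|_{L^2}^2$, $\mathbb EY\le1$, and $B\le\|g\|+\|\bar f-g\|_{C+\lambda}/\sqrt\lambda$.

Apply Markov's inequality three times, each with failure probability $0.01$, and combine with Eq. (9). This gives
$$\|\hat f-g\|_{C+\lambda}^2=O\big(M\|f-g\|_{L^2}^2+\lambda(1+\|g\|^2)\big). \tag{23}$$

It remains to pass to the population norm. Draw $M$ independent auxiliary inputs $x_i'$, and let $C'=\sum_i\varphi_{x_i'}\varphi_{x_i'}^T$. Given the unordered pairs $\{x_i,x_i'\}$, the operator $C$ is a sum of independent terms of norm one, with mean $(C+C')/2$. These act on a space of dimension at most $2M$. Fact 1 gives
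$$C'\preceq4(C+12\Lambda) \tag{24}$$
with high probability.

If $\hat f\ne g$, let $h$ be $\hat f-g$ scaled so that $\|h\|_{C+12\Lambda}=1$. Then $h(x)^2\le1$ everywhere, and $h$ is independent of the auxiliary inputs. Suppose $M\|h\|_{L^2}^2>8$. Conditionally on the original data and $h$, the sum $\sum_ih(x_i')^2$ has mean above $8$ and variance at most its mean. By Chebyshev's inequality it exceeds $4$ with probability at least $1/2$, which violates Eq. (24).

Therefore, with high probability, $M\|\hat f-g\|_{L^2}^2\le8\|\hat f-g\|_{C+\lambda}^2$, since $\lambda\ge12\Lambda$. Equation (23) and the triangle inequality prove Eq. (11). The total failure probability is below $0.2$. ∎

## V. CONCLUSION

For the squared exponential covariance at the critical regularization, a quantum computer can turn raw classical data into a classical GPR model in nearly linear time, with all data access counted in gates. For independent samples with bounded conditional second moment, the model satisfies Eq. (11) under every input distribution, and the algorithm finds the regularization itself. No algorithm that reads its input can improve this running time by more than logarithmic factors.

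The preconditioned gradient needed for this accuracy can be read from phases of strength $\tilde O(d/\sigma^2)$ per training point. Learning theory and the quantum circuit thus single out the same threshold, $\sigma^2=d$. We leave open whether the whole predictor can be learned in nearly linear quantum time when $\sigma^2$ is constant and $d$ is polynomially large.
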